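\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{center}
{\large\bf The best precision of quantiles computed from\\ order statistics of overlapping sub-files}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A quantile of a data vector of length $n=ml$ can be approximated by
cutting the vector into $m$ sub-files of length $l$ and keeping $c-1$
order statistics from each. We ask what can be gained if the same number
of order statistics may come from any sub-files of length at most $l$,
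fixed in advance but overlapping arbitrarily, and may be combined by any
deterministic rule. For fixed $p$, as $m\to\infty$ with $c=o(l^{2/5})$, we
show that the least worst-case rank error for the $p$-quantile is
asymptotic to
\[
\min_{R>0}\ \frac{1}{R+1}\Big((R-1)p+\frac{1}{1+R+\cdots+R^{c-1}}\Big).
\]
It is attained by disjoint sub-files and geometrically spaced levels. The
value is $1/(2c)$ for the median, so the median of the medians is an
asymptotically optimal use of $m$ order statistics. When all quantiles are
wanted, we show that the least error is asymptotic to $1/(2c)$ whenever
$c=o(l)$, even if order statistics are replaced by arbitrary continuous
statistics that commute with increasing transformations.
\end{abstract}

\section{Introduction}

When a data vector is too long to be sorted in memory, one can sort it in
pieces and keep a few values from each piece. \citet{hosseini} studies two
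methods of this kind. He measures error by the \emph{probability loss},
the fraction of the data lying strictly between the approximation and the
true quantile. He shows that the median of the medians can have loss close
to $1/4$, however many pieces there are and however long they are. He then
analyzes \emph{coarsening}, which keeps equally spaced order statistics.
For $m$ pieces of equal length and $c-1$ values from each, he bounds its
loss by $(m+1)/(m(c-1))$.

Both methods use a single partition of the data. A climate record, however,
can be cut by station, by day, or along any artificial design, and one
might hope that summaries from different cuts would correct each other.
This leads to the following.

\begin{quote}
{\it {\bf Question}: We may compute $m(c-1)$ order statistics of a vector
of length $ml$, each from a sub-file of length at most $l$. The sub-files
and ranks are chosen in advance and are otherwise unrestricted. How small
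can the worst-case loss be?}
\end{quote}

The answer is given, for $0<p<1$ and integers $c\ge2$, by the function
\begin{equation}\label{eq-eps}
\eps_c(p)=\min_{R>0}\ \frac{1}{R+1}\Big((R-1)p+\frac{1}{1+R+\cdots+R^{c-1}}\Big).
\end{equation}
Two special values are $\eps_c(1/2)=1/(2c)$ and $\eps_2(p)=p(1-p)$.

Theorem \ref{thm-upper} shows that a ``geometric coarsening'' of any
partition approximates the $p$-quantile with loss at most $\eps_c(p)$. The
pieces may have unequal lengths, and no divisibility condition is needed.
Our main result, Theorem \ref{thm-single}, is the matching lower bound.
For fixed $p$, as $m\to\infty$ with $c=o(l^{2/5})$, every choice of
sub-files, ranks and deterministic combining rule has worst-case loss at
least $(1-o(1))\eps_c(p)$. In this range, therefore, overlapping does not
improve even the leading constant. At the median, Hosseini's algorithm is
asymptotically optimal, and its loss is less than half of his bound. In the
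tails, unequal spacing does considerably better than at the median.

Theorem \ref{thm-all} treats summaries that must serve all quantiles at
once. Here the lower bound $(1-o(1))/(2c)$ holds whenever $c=o(l)$, that
is, whenever a vanishing fraction of the data is kept. It also covers a
much larger class of statistics, namely all continuous ones that commute
with increasing transformations. Equally spaced coarsening attains it.

All our lower bounds concern deterministic methods whose sub-files do not
depend on the data.

\section{Previous work}

The guarantee $1/4$ for the median of the medians goes back to
\citet{bfprt}. Equally spaced samples of sorted blocks were used for
parallel sorting by \citet{shi} and for quantiles by \citet{alsabti}, whose
algorithm \citet{hosseini} extends to unequal blocks. The fact that
thinning to spacing $1/c$ costs $1/(2c)$ is also known \citep{gk04}, so the
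equally spaced case of Theorem \ref{thm-upper} is not new. Unequal spacing
for tail quantiles appears in the streaming summaries of \citet{ckms}.

Streaming algorithms carry information from one block to the next
\citep{munro,manku,gk01}. For error $\eps$, deterministic comparison-based
algorithms of that kind need $\Theta(\eps^{-1}\log\eps n)$ stored values
\citep{gk01,cv}. That model does not limit how many entries a stored value
depends on, so its lower bounds do not grow linearly with the number $m$ of
sub-files. \citet{huang} study the communication needed, with and without
randomization, when the data are held in disjoint parts.

The closest work allowing overlap is on computing the \emph{exact} majority
of $n$ bits from functions of few bits. \citet{kp} asked how large the
fan-in of a majority of majorities must be. Their lower bound was improved
for unweighted gates by \citet{egmr} and then to $n/2-o(n)$ by
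\citet{hrry}, and \citet{posobin} gave the upper bound $2n/3+4$.
\citet{lrt} showed that $\Theta((n/l)\log l)$ arbitrary Boolean functions
of $l$ bits are necessary and sufficient when $l\le n^{1-\Omega(1)}$. These
results do not determine the cost of a prescribed error $\eps$. We know of
no earlier lower bound of order $m/\eps$ for overlapping sub-files, with
any constant.

Our proofs borrow three ideas. To place a point far from many hyperplanes,
we maximize a potential over the choices of a side for each hyperplane.
This is the method of \citet{bang} for the plank problem; see also
\citet{ball}. The new ingredient is a potential built from ranks, which
centers the construction at the prescribed quantile with no loss in the
constant. We round with an extreme point argument in the manner of
\citet{bf}. Finally, the potential in Section \ref{sec-all} is modeled on
the Caro--Wei bound for independent sets \citep[see][]{as}.

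\section{The median of the medians}

This section explains the idea of the main proof and is not used later.
Hosseini's example can be put in the following symmetric form. Take an even
number $m$ of disjoint sub-files of length $2k+1$, and let $A$ consist of
half of them. In each sub-file of $A$ make $k+1$ entries very small. In
each of the others make $k+1$ entries very large. The remaining entries can
now move freely without changing any of the $m$ medians. They occupy the
ranks from about $n/4$ to about $3n/4$, so no function of the medians can
guarantee a loss much below $1/4$.

If sub-files overlap, an entry may be asked to be small by some of them and
large by others. Suppose every entry lies in $c-1$ sub-files, counted once
for each statistic, and choose a set $A$ of these. Give each entry a
\emph{height}, the number of members of $A$ that contain it. Let $\pi_j$ be
the fraction of entries of height $j$, for $0\le j\le c-1$. Among the
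entries of height $j$, make a fraction $\pi_0+\cdots+\pi_{j-1}$ very small,
leave a fraction $\pi_j$ free, and make the rest very large. There are then
equally many small and large entries, and the free fraction is
$\sum\pi_j^2\ge1/c$.

It remains to choose $A$ so that the statistics in $A$ take small values
and the others take large values. Up to small errors, these conditions turn
out to say that $A$ is a local maximum of a potential. For a quantile other
than the median, the cumulative fractions are first passed through a
fractional linear map.

\section{Preliminary results}

Write $[n]=\{1,\dots,n\}$ for the set of positions. For $x\in\R^n$ let
$F_x$ be the empirical distribution function, and let
$lq_x(p)=\min\{v: F_x(v)\ge p\}$ for $0<p<1$. The probability loss
$\delta_x(v,v')$ is the number of entries strictly between $v$ and $v'$,
divided by $n$.

\begin{definition}
A \emph{design} is a list of $s\ge1$ nonempty sub-files $T_i\subseteq[n]$,
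repetitions allowed, together with statistics $\phi_i:\R^{T_i}\to\R$. The
\emph{degree} of a position is the number of indices $i$ for which $T_i$
contains it. The \emph{load} is the average degree $\sum_i|T_i|/n$. An
\emph{estimator} is any function $\mu$ of the $s$ values $\phi_i(x)$, with
values in $[-\infty,\infty]$.
\end{definition}

The designs in our Question have load at most $c-1$.

\begin{definition}
A statistic $\phi$ is \emph{scale-free} if $\phi(\tau(x))=\tau(\phi(x))$
for every increasing bijection $\tau$ of $\R$, applied entry by entry.
\end{definition}

Order statistics, weighted quantiles and all their compositions, such as
the remedian of \citet{rb}, are continuous and scale-free. The next lemma
is known \citep{ovch,marichal}. We include the short proof.

\begin{lemma}\label{lem-boolean}
If $\phi:\R^T\to\R$ is continuous and scale-free, there is a nondecreasing
function $f$ from the subsets of $T$ to $\{0,1\}$ such that, for all $x$
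and $v$,
\[
\phi(x)\le v\iff f(\{a\in T:x_a\le v\})=1 .
\]
\end{lemma}

\begin{proof}
The value $\phi(x)$ is an entry of $x$, since otherwise some increasing
bijection would fix $x$ and move $\phi(x)$. A continuous nondecreasing
$\tau$ is the pointwise limit of the bijections $v\mapsto\tau(v)+v/k$, so
$\phi$ commutes with it as well. Put $f(Z)=1$ exactly when $\phi$ vanishes
at the vector that is $0$ on $Z$ and $1$ elsewhere. The equivalence follows
by taking $\tau$ equal to $0$ at the entries $\le v$ and to $1$ at the
other entries. For $Z\subseteq Z'$, apply the equivalence with $v=0,1$ to
the vector that is $0$ on $Z$, $1$ on $Z'\setminus Z$ and $2$ elsewhere.
This gives $f(Z)\le f(Z')$.
\end{proof}

Let $f_i$ be the function belonging to $\phi_i$, extended to all
$Z\subseteq[n]$ by $f_i(Z)=f_i(Z\cap T_i)$. If $\phi_i$ is the $r_i$-th
smallest entry of $T_i$, then $f_i(Z)=1$ means $|Z\cap T_i|\ge r_i$.

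\begin{definition}
Sets $L\subseteq U\subseteq[n]$ form a \emph{blind pair} if
$f_i(L)=f_i(U)$ for every $i$.
\end{definition}

\begin{lemma}[Blind pair lemma]\label{lem-blind}
Suppose a design of continuous scale-free statistics has a blind pair with
$|L|\le(p-\eps)n$ and $|U|\ge(p+\eps)n$. Then for every estimator $\mu$
there is a vector $x$ with distinct entries such that
$\delta_x(\mu,lq_x(p))\ge\eps-1/n$.
\end{lemma}

\begin{proof}
We may assume $\eps n>1$, so that $k=\lceil pn\rceil$ satisfies
$|L|<k\le|U|$. Let $x^-$ have distinct entries, below $-1$ on $L$, in
$(-1,0)$ on $U\setminus L$, and above $1$ outside $U$. Obtain $x^+$ by
adding $1$ to the entries in $U\setminus L$. The sets $\{a:x^\pm_a\le v\}$
coincide for $|v|\ge1$. If $f_i(L)=1$, then $\phi_i\le-1$ at both vectors.
If $f_i(U)=0$, then $\phi_i>1$ at both. In either case Lemma
\ref{lem-boolean} gives $\phi_i(x^-)=\phi_i(x^+)$. So $\mu$ takes the same
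value at the two vectors.

If $\mu\le0$, the entries of $x^+$ with ranks $|L|+1,\dots,k-1$ lie
strictly between $\mu$ and $lq_{x^+}(p)$. If $\mu>0$, the entries of $x^-$
with ranks $k+1,\dots,|U|$ lie strictly between $lq_{x^-}(p)$ and $\mu$.
Each list has at least $\eps n-1$ members.
\end{proof}

\noindent{\bf Remark.} The vectors $x^-$ and $x^+$ rank the positions in
the same order. Hence our lower bounds remain true if the estimator is also
told the outcome of every comparison between two entries.

\medskip
The next two lemmas express $\eps_c(p)$ through the Riemann sums of one
function. For $\Lambda>0$ put
\[
g(u)=\frac{u}{\Lambda-(\Lambda-1)u},\qquad K=\max\{\Lambda,1/\Lambda\}.
\]
Then $g$ is an increasing bijection of $[0,1]$ with $1/K\le g'\le K$. For
real $k\ge1$ put
\[
\alpha(k)=\frac{\Lambda k(1-\Lambda^{-1/k})-(\Lambda-1)}{(\Lambda-1)^2},
\qquad
\beta(k)=\frac{\Lambda k(\Lambda^{1/k}-1)-(\Lambda-1)}{(\Lambda-1)^2}.
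\]
At $\Lambda=1$ we use the limits $\alpha(k)=\frac12-\frac1{2k}$ and
$\beta(k)=\frac12+\frac1{2k}$.

\begin{lemma}[Riemann sum lemma]\label{lem-riemann}\leavevmode
\begin{enumerate}[a)]
\item If $0=u_0\le u_1\le\cdots\le u_k=1$ and $\pi_j=u_{j+1}-u_j$, then
\[
\sum_{j=0}^{k-1}\pi_j\,g(u_j)\le\alpha(k),\qquad
\sum_{j=0}^{k-1}\pi_j\,g(u_{j+1})\ge\beta(k).
\]
Both are equalities when $g(u_j)=(\Lambda^{j/k}-1)/(\Lambda-1)$ for all
$j$, read as $j/k$ if $\Lambda=1$.
\item The function $\alpha$ is concave and nondecreasing, and $\beta$ is
convex and nonincreasing. Also $0\le\alpha\le\beta\le1$ and
$|\alpha'(k)|,|\beta'(k)|\le K/(2k^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Lambda=1$, the two sums are $(1\mp\sum\pi_j^2)/2$ and all claims are
immediate. Let $\Lambda\ne1$.

a) Put $v_j=\Lambda-(\Lambda-1)u_j$. Then
$\pi_j=(v_j-v_{j+1})/(\Lambda-1)$ and $g(u_j)=(\Lambda/v_j-1)/(\Lambda-1)$.
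So the two sums equal
\[
\frac{\Lambda\sum_j(1-v_{j+1}/v_j)-(\Lambda-1)}{(\Lambda-1)^2}
\quad\text{and}\quad
\frac{\Lambda\sum_j(v_j/v_{j+1}-1)-(\Lambda-1)}{(\Lambda-1)^2}.
\]
The $k$ ratios $v_j/v_{j+1}$ have product $\Lambda$. The inequality of
arithmetic and geometric means gives both bounds, with equality when
$v_j=\Lambda^{1-j/k}$.

b) Let $\lambda=\log\Lambda$, $\psi_\lambda(k)=k(e^{\lambda/k}-1)$ and
$\kappa=\Lambda/(\Lambda-1)^2=1/(4\sinh^2(\lambda/2))\le\lambda^{-2}$. Up
to the same additive constant, $\beta=\kappa\psi_\lambda$ and
$\alpha=-\kappa\psi_{-\lambda}$. For either sign of $\lambda$,
\[
\psi_\lambda'(k)=-\int_0^{\lambda/k}ye^y\,dy\in\Big[-\frac{K\lambda^2}{2k^2},0\Big],
\qquad \psi_\lambda''(k)=\frac{\lambda^2e^{\lambda/k}}{k^3}>0 .
\]
Finally $\alpha(1)=0$, $\beta(1)=1$ and $\psi_\lambda+\psi_{-\lambda}\ge0$.
\end{proof}

For $R>0$ define the \emph{geometric levels} $0=q_0<q_1<\cdots<q_c=1$ by
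\begin{equation}\label{eq-levels}
q_j=\frac{1+R+\cdots+R^{j-1}}{1+R+\cdots+R^{c-1}},\qquad\text{so that}\quad
q_{j+1}=Rq_j+q_1 .
\end{equation}
Also put $K_p=4/\min\{p,1-p\}^2$.

\begin{lemma}\label{lem-dual}
Let $0<p<1$ and let $c\ge2$ be an integer. The minimum in \eqref{eq-eps} is
attained, and there is a $\Lambda$ with $K\le K_p$ for which
\[
\alpha(c)=p-\eps_c(p),\qquad\beta(c)=p+\eps_c(p).
\]
Moreover $1/(2K_pc)\le\eps_c(p)\le1/(2c)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-riemann} b),
\begin{equation}\label{eq-sandwich}
(1+\Lambda^{1/2})^{-2}=\alpha(2)\le\alpha(c)\le\beta(c)\le\beta(2)
=1-(1+\Lambda^{-1/2})^{-2}.
\end{equation}
So the continuous function $\alpha(c)+\beta(c)$ of $\Lambda$ tends to $2$
as $\Lambda\to0$ and to $0$ as $\Lambda\to\infty$. Choose $\Lambda$ where
it equals $2p$, and write $\alpha(c)=p-\eps$ and $\beta(c)=p+\eps$. Then
\eqref{eq-sandwich} gives $\Lambda^{1/2}\ge p^{-1/2}-1\ge(1-p)/2$, and
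likewise $\Lambda^{-1/2}\ge p/2$. Hence $K\le K_p$.

Given any $R>0$, apply Lemma \ref{lem-riemann} a) to $u_j=g^{-1}(q_j)$. By
\eqref{eq-levels},
\[
p+\eps\le\sum_j\pi_jq_{j+1}=R\sum_j\pi_jq_j+q_1\le R(p-\eps)+q_1 .
\]
This says that $\eps\le((R-1)p+q_1)/(R+1)$, and equality holds for
$R=\Lambda^{1/c}$. Hence $\eps=\eps_c(p)$. Taking $R=1$ gives
$\eps\le1/(2c)$. Taking $R=\Lambda^{1/c}$ gives
\[
2\eps=\sum_j\pi_j\big(g(u_{j+1})-g(u_j)\big)\ge\frac1K\sum_j\pi_j^2\ge\frac1{Kc}.
\qedhere
\]
\end{proof}

For $p=1/2$ the choice $\Lambda=1$ works and gives $\eps_c(1/2)=1/(2c)$.
For $c=2$ the choice $\Lambda^{1/2}=(1-p)/p$ gives $\eps_2(p)=p(1-p)$.

\section{Geometric coarsening algorithm}

Suppose $x$ is partitioned into vectors $x^1,\dots,x^m$ of arbitrary
lengths $l_1,\dots,l_m$. Given $p$ and $R$, let $q_j$ be the levels
\eqref{eq-levels} and put $\eps=((R-1)p+q_1)/(R+1)$.

\medskip
\noindent{\bf Geometric coarsening algorithm:}
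\begin{enumerate}
\item From each $x^i$ keep the $c-1$ order statistics
$lq_{x^i}(q_1),\dots,lq_{x^i}(q_{c-1})$.
\item Give $lq_{x^i}(q_j)$ the weight $(q_j-q_{j-1})\,l_i/n$. Let
$\hat F(v)$ be the total weight of the kept values that are at most $v$.
\item Return the smallest kept value $\mu$ with $\hat F(\mu)\ge p-\eps$.
\end{enumerate}

\begin{theorem}\label{thm-upper}
If $\eps\le p\le1-\eps$, then $\mu$ exists and
$\delta_x(\mu,lq_x(p))\le\eps$ for every $x$. In particular:
\begin{enumerate}[a)]
\item if $R$ is a minimizer in \eqref{eq-eps}, the loss is at most
$\eps_c(p)$;
\item the values kept for $R=1$ yield, for every $p\in(0,1)$, an estimator
with loss at most $1/(2c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If exactly $j$ of the values kept from $x^i$ are at most $v$, then
$q_j\le F_{x^i}(v)\le q_{j+1}=Rq_j+q_1$. Averaging with weights $l_i/n$
gives
\[
\hat F(v)\le F_x(v)\le R\hat F(v)+q_1 .
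\]
By the definition of $\eps$ we have $R(p-\eps)+q_1=p+\eps\le1$. So the
total weight $q_{c-1}=(1-q_1)/R$ is at least $p-\eps$, and $\mu$ exists.
Now $F_x(\mu)\ge p-\eps$. For $v<\mu$ we have $\hat F(v)\le p-\eps$, and
hence $F_x(v)\le p+\eps$. Write $y=lq_x(p)$, so that
$F_x(y-)\le p\le F_x(y)$. If $\mu<y$, the loss is
$F_x(y-)-F_x(\mu)\le\eps$. If $\mu>y$, it is $F_x(\mu-)-F_x(y)\le\eps$.

In a) the condition on $p$ holds by Lemma \ref{lem-dual}, because
$\alpha(c)\ge0$ and $\beta(c)\le1$. In b) we have $\eps=1/(2c)$. For
$p<\eps$ return $-\infty$, and for $p>1-\eps$ return $+\infty$.
\end{proof}

\noindent{\bf Remark.} When $R=1$ and all lengths equal $cd$, the kept
values are those of Hosseini's $d$-coarsening. If also $p=1/2$, then $\mu$
is their left median, which is the output of his algorithm.

\section{A lower bound for a single quantile}

\begin{theorem}\label{thm-single}
Let $0<p<1$ and let $c,h\ge2$ be integers. Suppose a design consists of $s$
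order statistics, has load at most $c-1$, and has $|T_i|\le n/h^3$ for all
$i$. Then for every estimator $\mu$ there is a vector $x$ with distinct
entries such that
\[
\delta_x(\mu,lq_x(p))\ \ge\ \eps_c(p)-\frac{7K_p}{hc}-\frac{9s\sqrt{hc}}{n}.
\]
\end{theorem}

We will construct a fractional version of a blind pair, so we first need a
lemma that rounds it. Let $r_i$ be the rank used by the $i$-th statistic.
For $z\in\R^n$ write $z(T)=\sum_{a\in T}z_a$.

\begin{lemma}[Rounding lemma]\label{lem-round}
Let $A\subseteq[s]$, and let $0\le z_a\le z'_a\le1$ for $a\in[n]$. Suppose
\begin{equation}\label{eq-frac}
z(T_i)\ge r_i\quad(i\in A),\qquad z'(T_i)\le r_i\quad(i\notin A).
\end{equation}
Suppose also that every position $a$ at which $(z_a,z'_a)$ is not integral
has degree at most $D$, where $D\ge1$. Then there is a blind pair with
\[
|L|\le z([n])+5s\sqrt D,\qquad |U|\ge z'([n])-5s\sqrt D .
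\]
\end{lemma}

\begin{proof}
Each $(z_a,z'_a)$ lies in the triangle with vertices $(0,0)$, $(0,1)$,
$(1,1)$. Consider all points of the product of these triangles that agree
with $(z,z')$ at its integral positions and have the same values of
$z([n])$, $z'([n])$ and the $s$ sums in \eqref{eq-frac}. Replace $(z,z')$
by an extreme point of this polytope, and let $B$ be its set of nonintegral
positions. Each position in $B$ can move in both directions along some
segment in its triangle. Any $s+3$ such movements have a nontrivial
combination that preserves the $s+2$ sums. Hence $|B|\le s+2\le3s$.

Independently for $a\in B$, replace $(z_a,z'_a)$ by a random vertex of the
triangle with that mean. This gives the indicator vectors of sets
$L\subseteq U$, whose sizes are within $3s$ of $z([n])$ and $z'([n])$.
Define the defect of $i$ to be $(r_i-|L\cap T_i|)_+$ for $i\in A$, and
$(|U\cap T_i|-r_i+1)_+$ for $i\notin A$. The variance of either count is at
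most $|B\cap T_i|/4$. By \eqref{eq-frac} and the Cauchy--Schwarz
inequality, the expected total defect is at most
\[
\sum_i\Big(1+\tfrac12\sqrt{|B\cap T_i|}\Big)\le s+\tfrac12\sqrt{s\cdot3sD}\le2s\sqrt D .
\]
Fix an outcome whose total defect is at most this bound.

Now treat $i=1,\dots,s$ in turn. Nothing is needed unless
$|L\cap T_i|<r_i\le|U\cap T_i|$. In that case, if $i\in A$, add positions
of $(U\setminus L)\cap T_i$ to $L$ until $|L\cap T_i|=r_i$. If $i\notin A$,
remove such positions from $U$ until $|U\cap T_i|=r_i-1$. Since $L$ only
grows and $U$ only shrinks, no defect increases, and an equality
$f_i(L)=f_i(U)$ persists once it holds. The final pair is blind, and at
most $2s\sqrt D$ positions were moved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-single}]
Take $\Lambda$ from Lemma \ref{lem-dual}, with the corresponding
$g,\alpha,\beta$ and $K$. Write $\eps=\eps_c(p)$. Note that $n\ge h^3$.

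\medskip
\noindent\emph{Step 1: groups of similar degree.}
Put $\nu=\lfloor n/h\rfloor\ge n/(2h)$. List the positions by nondecreasing
degree. Cut the list into groups $G_1,\dots,G_{h-1}$ of size $\nu$ and a
last group $G_h$, which has size at least $\nu$. The number $n'=(h-1)\nu$
satisfies
\[
n'\ge n\Big(1-\frac1h-\frac hn\Big)\ge n\Big(1-\frac3{2h}\Big),
\qquad\text{so}\quad \frac n{n'}\le1+\frac6h .
\]
For $k<h$ let $D_k$ be the largest degree in $G_k$. Every position of
$G_{k+1}$ has degree at least $D_k$, so $\nu\sum_{k<h}D_k\le(c-1)n$. With
$b=\lceil c/h\rceil$ this gives
\begin{equation}\label{eq-degrees}
D_k\le2hc,\qquad \frac1{h-1}\sum_{k<h}(D_k+b)\le c\Big(1+\frac7h\Big).
\end{equation}
The last group is settled at once. Choose $L_0\subseteq G_h$ of size
$\lfloor p|G_h|\rfloor$. Put $z_a=z'_a=1$ on $L_0$ and $z_a=z'_a=0$ on
$G_h\setminus L_0$.

\medskip
\noindent\emph{Step 2: the potential.}
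Give every position $a\notin G_h$ the $b$ \emph{tokens} $(a,t)$,
$t=0,\dots,b-1$. For $A\subseteq[s]$, the \emph{height} of $(a,t)$ is
\[
t+|\{i\in A:a\in T_i\}| .
\]
Let $u_{k,j}(A)$ be the fraction of the $b\nu$ tokens of $G_k$ whose height
is less than $j$. Then
$0=u_{k,0}(A)\le\cdots\le u_{k,D_k+b}(A)=1$. Define
\[
\Phi(A)=-\nu\sum_{k<h}\ \sum_{j=0}^{D_k+b}\int_0^{u_{k,j}(A)}g(u)\,du
\ -\ \sum_{i\in A}\big(r_i-|T_i\cap L_0|\big).
\]
Fix a set $A$ that maximizes $\Phi$. Write $u_{k,j}=u_{k,j}(A)$ and
$\pi_{k,j}=u_{k,j+1}-u_{k,j}$.

Put $\gamma=2/(hc)$ and $\sigma_{k,j}=\min\{\pi_{k,j},\gamma\}$. When
$\pi_{k,j}>0$, let $g^-_{k,j}$ and $g^+_{k,j}$ be the averages of $g$ over
\[
[u_{k,j},\,u_{k,j}+\sigma_{k,j}]\quad\text{and}\quad
[u_{k,j+1}-\sigma_{k,j},\,u_{k,j+1}],
\]
respectively. Heights with $\pi_{k,j}=0$ are omitted from the sums below.
For $a\in G_k$, let $z_a$ be the mean of $g^-_{k,j}$ over the heights $j$
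of the $b$ tokens of $a$, and let $z'_a$ be the corresponding mean of
$g^+_{k,j}$. Since $g$ is increasing, $0\le z_a\le z'_a\le1$.

\medskip
\noindent\emph{Step 3: maximality gives \eqref{eq-frac}.}
Fix $i$. Let $e_{k,j}$ be the fraction of the tokens of $G_k$ that have
height $j$ and belong to positions of $T_i$. A position has at most one
token of each height, so
\[
e_{k,j}\le\frac{|T_i|}{b\nu}\le\frac{n/h^3}{(c/h)\,n/(2h)}=\gamma .
\]
Thus $e_{k,j}\le\sigma_{k,j}$. By construction,
\[
z(T_i)=|T_i\cap L_0|+\nu\sum_{k,j}e_{k,j}\,g^-_{k,j},\qquad
z'(T_i)=|T_i\cap L_0|+\nu\sum_{k,j}e_{k,j}\,g^+_{k,j}.
\]

Suppose $i\in A$. Removing $i$ from $A$ lowers each token of $T_i$ by one,
and so raises $u_{k,j}$ by $e_{k,j}$. From
$\Phi(A\setminus\{i\})\le\Phi(A)$ we get
\[
r_i-|T_i\cap L_0|\le\nu\sum_{k,j}\int_{u_{k,j}}^{u_{k,j}+e_{k,j}}g(u)\,du
\le\nu\sum_{k,j}e_{k,j}\,g^-_{k,j}.
\]
The second inequality holds because $g$ is increasing and
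$e_{k,j}\le\sigma_{k,j}$. Hence $z(T_i)\ge r_i$.

Suppose $i\notin A$. Adding $i$ to $A$ lowers $u_{k,j+1}$ by $e_{k,j}$.
From $\Phi(A\cup\{i\})\le\Phi(A)$ we get in the same way
\[
r_i-|T_i\cap L_0|\ge\nu\sum_{k,j}\int_{u_{k,j+1}-e_{k,j}}^{u_{k,j+1}}g(u)\,du
\ge\nu\sum_{k,j}e_{k,j}\,g^+_{k,j}.
\]
Hence $z'(T_i)\le r_i$.

\medskip
\noindent\emph{Step 4: the totals.}
Since $g'\le K$, we have $g^-_{k,j}\le g(u_{k,j})+K\gamma$ and
$g^+_{k,j}\ge g(u_{k,j+1})-K\gamma$. Lemma \ref{lem-riemann} a) gives
\begin{align*}
z(G_k)&=\nu\sum_j\pi_{k,j}\,g^-_{k,j}\le\nu\big(\alpha(D_k+b)+K\gamma\big),\\
z'(G_k)&=\nu\sum_j\pi_{k,j}\,g^+_{k,j}\ge\nu\big(\beta(D_k+b)-K\gamma\big).
\end{align*}
By Jensen's inequality, \eqref{eq-degrees} and Lemma \ref{lem-riemann} b),
the mean of $\alpha(D_k+b)$ over $k<h$ is at most
\[
\alpha\Big(c+\frac{7c}h\Big)\le\alpha(c)+\frac{7K}{2hc}=p-\eps+\frac{7K}{2hc}.
\]
Similarly, the mean of $\beta(D_k+b)$ is at least $p+\eps-7K/(2hc)$. Now
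add the contribution of $G_h$, and use $(n-n')\eps\le n/(hc)$, which
follows from $\eps\le1/(2c)$. We obtain
\[
z([n])\le n\Big(p-\eps+\frac{7K}{hc}\Big),\qquad
z'([n])\ge n\Big(p+\eps-\frac{7K}{hc}\Big)-1 .
\]

Apply Lemma \ref{lem-round} with $D=2hc$, and then Lemma \ref{lem-blind}.
Every estimator has, at some vector with distinct entries, loss at least
\[
\eps-\frac{7K}{hc}-\frac{5s\sqrt{2hc}+2}{n}
\ \ge\ \eps-\frac{7K_p}{hc}-\frac{9s\sqrt{hc}}n .\qedhere
\]
\end{proof}

We can now answer the Question.

\begin{corollary}\label{cor-single}
Fix $p\in(0,1)$ and let $n=ml$. Consider all designs of at most $m(c-1)$
order statistics of sub-files of length at most $l$, and all estimators
based on them. If $m\to\infty$ and $2\le c=o(l^{2/5})$, the least
worst-case loss for the $p$-quantile is $(1-o(1))\,\eps_c(p)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm-upper} a). For the lower bound, choose
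integers $h\to\infty$ so slowly that $h^3\le m$ and
$h^{1/2}c^{5/2}/l\to0$. Since $s/n\le c/l$, both error terms in Theorem
\ref{thm-single} are $o(1/c)$. On the other hand
$\eps_c(p)\ge1/(2K_pc)$.
\end{proof}

\noindent{\bf Remark.} A scale-free statistic that is symmetric in its
arguments equals a fixed order statistic on vectors with distinct entries.
Indeed, its value is one of the entries, and any two increasing tuples are
related by an increasing bijection. So Theorem \ref{thm-single} and
Corollary \ref{cor-single} hold for all symmetric scale-free statistics,
continuous or not.

\section{A lower bound for all quantiles}\label{sec-all}

If one design has to serve every $p$, the blind pair need not be centered
at a given rank. This allows us to drop both the symmetry of the statistics
and the restriction $c=o(l^{2/5})$.

\begin{theorem}\label{thm-all}
Suppose a design consists of $s$ continuous scale-free statistics and has
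load at most $c-1$. Then it has a blind pair with
\[
|U\setminus L|\ge\Big(1-10\,(s/n)^{1/4}\Big)\frac nc .
\]
Consequently there is a $p\in(0,1)$ for which every estimator has
worst-case loss at least $(1-10(s/n)^{1/4})/(2c)-1/n$.
\end{theorem}

\begin{proof}
Put $\eta=(s/n)^{1/4}$. We may assume $\eta<1/10$. The second claim follows
from the first by Lemma \ref{lem-blind} with $p=(|L|+|U|)/(2n)$.

\medskip
\noindent\emph{Step 1: the choice of $L$.}
Put $b=1+\eta c$ and $\lambda=\eta n/(cs)$. For $Z\subseteq[n]$ let
$d_a(Z)$ be the number of $i$ with $a\in T_i$ and $f_i(Z)=0$. Let $L$
maximize
\[
\Psi(Z)=\sum_{a\notin Z}\frac1{d_a(Z)+b}+\lambda\sum_{i=1}^sf_i(Z).
\]
For $a\notin L$ write
\[
d_a=d_a(L),\qquad w_a=\frac1{d_a+b},\qquad
\omega_a=\frac1{d_a+b-1}=\frac{w_a}{1-w_a}.
\]
Then $w_a\le\omega_a\le1/(\eta c)$. Jensen's inequality gives
$\Psi(\emptyset)\ge n/(c-1+b)$, so
\begin{equation}\label{eq-M}
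M:=\sum_{a\notin L}w_a\ge\frac{n}{c(1+\eta)}-\lambda s\ge(1-2\eta)\frac nc .
\end{equation}

For $V\subseteq[n]\setminus L$ let
$J(V)=\{i:f_i(L)=0,\ f_i(L\cup V)=1\}$, and let $j_a(V)$ be the number of
$i\in J(V)$ with $a\in T_i$. We seek a large $V$ with $J(V)=\emptyset$. For
integers $0\le j\le d_a$ we have $1/(d_a-j+b)-w_a\ge j\,w_a\omega_a$.
Therefore $\Psi(L\cup V)\le\Psi(L)$ implies
\begin{equation}\label{eq-stable}
\lambda|J(V)|+\sum_{a\notin L\cup V}j_a(V)\,w_a\omega_a\le\sum_{a\in V}w_a .
\end{equation}
If $i\in J(V)$, then also $i\in J(V\cap T_i)$. Apply \eqref{eq-stable} to
$V\cap T_i$, keep only the contribution of $i$ on the left, and add
$\sum_{a\in V\cap T_i}w_a\omega_a$ to both sides. Since
$w_a(1+\omega_a)=\omega_a$, we find
\begin{equation}\label{eq-hit}
i\in J(V)\ \Longrightarrow\
X_i(V):=\sum_{a\in V\cap T_i}\omega_a\ \ge\ \lambda+B_i,
\qquad B_i:=\sum_{a\in T_i\setminus L}w_a\omega_a .
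\end{equation}

\medskip
\noindent\emph{Step 2: two random sets.}
From now on let $V$ contain each $a\notin L$ independently with probability
$w_a$. Let $W$ be defined in the same way with probabilities $(1-\eta)w_a$.
Put $\zeta=e^{-1/\eta}$. We claim that if $\mathcal E$ is an increasing
family of sets, and $i\in J(Y)$ for every $Y\in\mathcal E$, then
\begin{equation}\label{eq-tilt}
P(W\in\mathcal E)\le\zeta\,P(V\in\mathcal E).
\end{equation}
Let $\theta=\eta^2c$, so that $\theta\omega_a\le\eta$ and
$\theta\lambda=1/\eta$. Let $Q$ be the law of $W$ reweighted in proportion
to $e^{\theta X_i}$. It is a product measure whose inclusion probabilities
are at most $(1-\eta)e^\eta w_a\le w_a$. Hence
$Q(\mathcal E)\le P(V\in\mathcal E)$. Since $(1-\eta)(e^y-1)\le y$ for
$0\le y\le\eta$, the normalizing constant satisfies
\[
\E\,e^{\theta X_i(W)}\le
\exp\Big(\sum_{a\in T_i\setminus L}(1-\eta)w_a(e^{\theta\omega_a}-1)\Big)
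\le e^{\theta B_i}.
\]
By \eqref{eq-hit}, it follows that
$P(W\in\mathcal E)\le e^{\theta B_i}e^{-\theta(\lambda+B_i)}Q(\mathcal E)$.
This proves \eqref{eq-tilt}.

Also, taking expectations in \eqref{eq-stable} gives
\begin{equation}\label{eq-mean}
\lambda\,\E|J(V)|+\sum_{a\notin L}w_a\omega_a\,\E\big[j_a(V)1_{a\notin V}\big]
\le\sum_{a\notin L}w_a^2\le\frac M{\eta c}.
\end{equation}

\medskip
\noindent\emph{Step 3: deletions.}
Form $W'$ from $W$ in three stages.
\begin{enumerate}[(i)]
\item Delete every $a$ with $d_a>c/\eta$.
\item Delete every remaining $a$ with $j_a(W\setminus\{a\})\ge1$, where $W$
is the original set.
\item For each $i\in J(W)$ in turn, delete one remaining position of $T_i$,
if there is one.
\end{enumerate}
Suppose $i\in J(W')$. Then $i\in J(W)$ and $W'$ meets $T_i$, so stage (iii)
deleted some $a\in T_i$. As $W'\subseteq W\setminus\{a\}$, we have
$i\in J(W\setminus\{a\})$. But then $a$ could not have survived stage (ii).
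Thus $J(W')=\emptyset$, and $(L,L\cup W')$ is a blind pair.

Stage (i) deletes at most $\eta n/c$ positions in expectation, because
$w_a\le\eta/c$ for the positions concerned. For stage (ii), apply
\eqref{eq-tilt} to the families $\{Y:i\in J(Y\setminus\{a\})\}$. The
probability that $a$ is deleted at this stage is at most
\[
w_a\,\E\,j_a(W\setminus\{a\})\le\zeta w_a\,\E\,j_a(V\setminus\{a\})
=\zeta\,\omega_a\,\E\big[j_a(V)1_{a\notin V}\big].
\]
Only positions with $d_a\le c/\eta$ are involved, and these have
$1/w_a\le3c/\eta$. So by \eqref{eq-mean}, stage (ii) deletes at most
$3\zeta M/\eta^2$ positions in expectation. By \eqref{eq-tilt} and
\eqref{eq-mean}, the expected number deleted in stage (iii) is at most
\[
\E|J(W)|\le\frac{\zeta M}{\lambda\eta c}=\zeta\eta^2M\le\frac{\zeta M}{\eta^2}.
\]
Finally $\zeta\le(3/e)^3\eta^3$, so $4\zeta/\eta^2\le6\eta$. Together with
\eqref{eq-M} this gives
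\[
\E|W'|\ge(1-7\eta)M-\frac{\eta n}c\ge(1-10\eta)\frac nc .
\]
Some outcome is at least as large as this expectation.
\end{proof}

\begin{corollary}\label{cor-all}
Let $n=ml$. Consider all designs of at most $m(c-1)$ continuous scale-free
statistics of sub-files of length at most $l$, with one estimator for each
$p\in(0,1)$. If $2\le c=o(l)$, the least possible value of the worst loss
over all $x$ and $p$ is $(1-o(1))/(2c)$, uniformly in $m$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm-upper} b) with Theorem \ref{thm-all}. Here
$s/n\le c/l\to0$ and $1/n\le1/l=o(1/c)$.
\end{proof}

\section{Applications and computations}

Table \ref{table} compares the guarantees in the three settings simulated
by \citet{hosseini}, which have $m=1000$ and $c=20,40,200$. We include the
95th percentile, the target of his temperature example. The last row comes
from evaluating the expression in \eqref{eq-eps} at $R=0.8$, $0.9$ and
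$0.98$, respectively. With the same number of stored values, the guarantee
improves by a factor of more than two at the median and more than seven at
the 95th percentile. These guarantees hold at every data size. Their
optimality is an asymptotic statement, and the explicit error terms of
Theorem \ref{thm-single} are too large to certify it at these sizes.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $c=20$ & $c=40$ & $c=200$\\
\midrule
Bound of \citet{hosseini} & 0.0527 & 0.0257 & 0.00503\\
$\eps_c(0.5)$ & 0.0250 & 0.0125 & 0.00250\\
$\eps_c(0.95)$ & $<0.0069$ & $<0.0035$ & $<0.00069$\\
\bottomrule
\end{tabular}
\caption{Guaranteed probability loss with $c-1$ values from each of 1000
sub-files.}
\label{table}
\end{table}

The proof of Theorem \ref{thm-single} also applies to circuits. Consider
depth-two circuits on $n$ bits with an arbitrary top gate, which reads only
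$o(n)$ bottom gates. Let each bottom gate test whether at least $r_i$ bits
of a set $T_i$ are equal to one, where $\max_i|T_i|=o(n)$. The indicator
vectors of a blind pair give such a circuit the same output. Fix an integer
$c\ge2$ and $\eps<1/(2c)$. It follows that, for large $n$, separating
inputs with at most $(1/2-\eps)n$ ones from inputs with at least
$(1/2+\eps)n$ ones takes more than $(c-1)n$ input wires. For $\eps>1/(2c)$,
the inequality $\hat F\le F_x\le\hat F+1/c$ from the proof of Theorem
\ref{thm-upper} shows that $(c-1)n$ input wires suffice.

\medskip
\noindent{\bf Remark.} We do not know whether Corollary \ref{cor-single}
extends to all $c=o(l)$, or to all continuous scale-free statistics.
Scale-free statistics that are neither symmetric nor continuous are covered
by neither lower bound.

\end{document}
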